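# Optimality of short-step methods among all search directions for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a better search direction can reduce the worst-case work of primal-dual methods for semidefinite programming. We allow every deterministic method that starts on the central path and has access to the constraint matrices only by solving, in exact arithmetic, linear systems of the form that defines a search direction. The operators and the right-hand side of the linearized complementarity equation are arbitrary, and each right-hand side counts as one system. For matrices of order $n$, $m$ constraints, and every $0<\epsilon\le10^{-3}$, the number of systems needed to multiply the duality gap by $\epsilon$ is, up to absolute constants,
$$\min\{m,\ n(n+1)/2-m,\ \sqrt n\ln(1/\epsilon)\}.$$
In this model, short-step methods are therefore optimal up to a constant factor until they have solved enough systems to find an exact solution by linear algebra. That point can be of order $n^2$ systems, whereas for linear programming it is at most of order $n$.

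**Key words:** semidefinite programming, search direction, lower bound, oracle complexity.

**AMS Subject classification:** 90C22, 90C51, 90C60.

**Abbreviated title:** A lower bound for all SDP directions

## 1 Introduction

We study the limits of what a search direction can achieve for the semidefinite programming problem
$$(SDP)\qquad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}$$
and its dual
$$(SDD)\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$
The matrices lie in the space $\mathbb S^n$ of real symmetric matrices of order $n$, which has dimension $N:=n(n+1)/2$ and inner product $U\bullet V:=\operatorname{tr}UV$. We have $\mathcal AX:=(A_i\bullet X)_{i=1}^m$, with the $A_i$ linearly independent.

Todd [15] compares twenty primal-dual search directions for these problems. Once auxiliary variables are eliminated, each of them solves a system
$$\begin{aligned}\mathcal A\Delta X&=b-\mathcal AX,\\ \mathcal A^*\Delta y+\Delta S&=C-\mathcal A^*y-S,\\ \mathcal E\Delta X+\mathcal F\Delta S&=R,\end{aligned}\tag{1}$$
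where the operators $\mathcal E,\mathcal F$ and the matrix $R$ are formed without reference to $\mathcal A$. For many choices, a short-step method multiplies the gap by $\epsilon$ after $O(\sqrt n\ln(1/\epsilon))$ such systems; see Monteiro [10], Nesterov and Todd [12], and, for a very large family, Kojima, Shida, and Shindoh [9].

We prove that no deterministic rule for choosing $\mathcal E$, $\mathcal F$, and $R$ improves this order in the worst case, so long as it is below $\min\{m,N-m\}$. About that many systems always suffice for an exact solution. The rule may use all earlier iterates and unlimited computation. It need not have any of the properties considered in [15], and its iterates need not stay near the central path.

Lower bounds for interior-point methods have usually concerned particular directions or the shape of the central path. Todd and Ye [17] obtain a bound of order $n^{1/3}$ for long-step methods in linear programming (LP). Deza, Nematollahi, and Terlaky [6] construct LP central paths with many sharp turns. Allamigeon et al. [2, 3] give bounds exponential in the dimension, at very high accuracy, for methods that remain in a neighborhood of a central path. Our bound instead concerns information, and it uses a resisting oracle in the sense of Nemirovski and Yudin [11]. For recent bounds in which the oracle supplies matrix-vector products, see [5, 7].

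The main difficulty is to continue beyond order $n$ systems. Diagonal examples cannot do so, because an LP problem with $n$ variables can be solved exactly with $O(n)$ systems. We show that up to a constant times $n^2$ linear conditions, already revealed to the method, can be made almost invisible on a subspace of $\mathbb R^n$ of dimension $0.9n$. The price is a polynomial factor in the duality gap. This operation does not reduce the order of the matrices, so it can be repeated.

Section 2 states the model and the theorem. Section 3 shows how to answer one system, and Section 4 how to answer about $\sqrt n\ln n$ of them. Section 5 prepares the operation just described. Section 6 carries it out and completes the proof, and Section 7 discusses the scope of the result.

## 2 The model and preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. Constants implied by $O(\cdot)$ are absolute.

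Call a problem *normalized* if $C=I$ and $b=\mathcal AI=e_1$. Then $(I,0,I)$ lies on the central path and has gap $n$. Any problem with $b\ne0$ and a known central point can be brought to this form. With $\mathcal L:=\ker\mathcal A$, the feasible matrices $X$ and $S$ are the positive semidefinite members of $I+\mathcal L$ and $I+\mathcal L^\perp$. They satisfy
$$X\bullet S=\operatorname{tr}X+\operatorname{tr}S-n.\tag{2}$$
Both optima are attained, with no gap. We denote the optimal value by $\operatorname{val}(\mathcal L)$.

A *method* is a deterministic procedure that knows $n,m,b,C$, and $\epsilon$, but not $\mathcal A$. In one *call* it submits any $(X,y,S)$, any linear operators $\mathcal E,\mathcal F$ on $\mathbb S^n$, and any $R\in\mathbb S^n$. It receives the solution of (1) if that system is nonsingular, and the reply "singular" otherwise. Only calls are counted.

**Theorem 2.1** *There are absolute constants $c,c'>0$ with the following property. Let $n\ge2$, $1\le m<N$, and $0<\epsilon\le10^{-3}$, and put*
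$$\Gamma:=\min\{m,\ N-m,\ \sqrt n\ln(1/\epsilon)\}.$$

*(a) A method that finds the optimal value of every normalized problem to within $\epsilon n$ makes at least $c\Gamma$ calls on some such problem.*

*(b) Some method finds feasible solutions with gap at most $\epsilon n$ for every normalized problem, using at most $c'\Gamma$ calls.*

It is convenient to put $P:=X+\Delta X-I$ and $Q:=S+\Delta S-I$. Then (1) becomes
$$P\in\mathcal L,\qquad Q\in\mathcal L^\perp,\qquad \mathcal EP+\mathcal FQ=R',\tag{3}$$
where $R'$ is chosen by the method. The vector $y+\Delta y$ lists the coordinates of $-Q$ in the basis $\{A_i\}$.

**Proof of (b):**
The short-step methods of [10, 12] give the bound $O(\sqrt n\ln(1/\epsilon))$.

For the bound $m$, let $\mathcal Q$ be the span of the matrices $Q$ received so far. Compute an optimal pair $(\tilde X,\tilde S)$ for the subspace $\mathcal Q^\perp$. Then $\tilde S$ is feasible for the true dual. Make the call (3) with $\mathcal E$ and $\mathcal F$ the identity and $R'=\tilde X-I$. If $Q=0$, then $\tilde X$ is feasible and the pair is optimal. Otherwise $Q\bullet(\tilde X-I)\ne0$, so $Q\notin\mathcal Q$. Hence $m$ calls suffice.

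Exchanging primal and dual gives $N-m$ calls, and one more to recover $y$. □

For (a) we describe an adversary that decides on $\mathcal L$ as the calls arrive. Until the final proof, $n$ exceeds a sufficiently large absolute constant.

**Positions.** A *position* is a pair $(\mathcal P,\mathcal Q)$ of mutually orthogonal subspaces of $\mathbb S^n$. It *has room* if $\dim\mathcal P\le N-m-7$ and $\dim\mathcal Q\le m-7$. Let
$$\operatorname{Gr}(\mathcal P,\mathcal Q):=\{\mathcal L:\ \mathcal P\subseteq\mathcal L\subseteq\mathcal Q^\perp,\ \dim\mathcal L=N-m\}.$$
The position is *valid* if:

- every pair reported so far lies in $\mathcal P\times\mathcal Q$ and satisfies the last equation of its system (3);
- every system reported singular is singular throughout $\operatorname{Gr}(\mathcal P,\mathcal Q)$; and
- some $\mathcal L\in\operatorname{Gr}(\mathcal P,\mathcal Q)$ makes all the other systems nonsingular.

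We call such an $\mathcal L$ *faithful*. Singularity is an analytic condition on the connected manifold $\operatorname{Gr}(\mathcal P,\mathcal Q)$, so at a valid position the faithful subspaces are open and dense.

The adversary begins with $\mathcal P=\{0\}$ and $\mathcal Q=\operatorname{span}\{A_1\}$, where $A_1:=e_1e_1^T$. Whenever $\mathcal Q$ grows, it extends the basis $A_1,A_2,\dots$ by a matrix of trace zero. It reports $\Delta y$ using this basis, with the later coordinates of $y+\Delta y$ equal to zero. For a faithful $\mathcal L$, completing the basis in the same way to one of $\mathcal L^\perp$ gives a normalized problem that produces exactly the replies made. We can therefore ignore $y$ from now on.

**Certificates.** A *certificate* for $(\mathcal P,\mathcal Q)$ is a pair of positive definite matrices $X\in I+\mathcal Q^\perp$ and $S\in I+\mathcal P^\perp$ whose *margin*
$$g(X,S):=n-\operatorname{tr}X-\operatorname{tr}S-X\bullet S$$
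is positive. Note that
$$(I-X)\bullet(I-S)=g(X,S)+2X\bullet S.\tag{4}$$

**Lemma 2.1** *If a valid position has room and has a certificate of margin $g$, then two faithful subspaces have optimal values differing by more than $g$.*

**Proof:**
Choose $\mathcal L_1,\mathcal L_2\in\operatorname{Gr}(\mathcal P,\mathcal Q)$ with $X-I\in\mathcal L_1$ and $S-I\in\mathcal L_2^\perp$. Then $\operatorname{val}(\mathcal L_1)\le\operatorname{tr}X$, and $\operatorname{val}(\mathcal L_2)\ge n-\operatorname{tr}S$ by (2). These bounds differ by more than $g$. Since $X$ and $S$ are positive definite, nearby faithful subspaces have feasible points arbitrarily close to them. □

**Rescaling.** Suppose $\bar X\in I+\mathcal P$ and $\bar S\in I+\mathcal Q$ are positive definite with $\bar X\bar S=\nu I$. The change of variables
$$X\mapsto\bar X^{-1/2}X\bar X^{-1/2},\qquad S\mapsto\bar S^{-1/2}S\bar S^{-1/2}\tag{5}$$
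sends this pair to $(I,I)$ and divides primal-dual inner products by $\nu$. We apply the first map to $\mathcal P$ and $\mathcal L$, and the second to $\mathcal Q$. Calls keep the form (3), and validity is preserved.

For $\mathcal L\in\operatorname{Gr}(\mathcal P,\mathcal Q)$ and $X\in I+\mathcal L$ we have $\operatorname{tr}(X-\bar X)=\bar S\bullet(X-\bar X)$. Thus differences of optimal values in the old variables are $\nu$ times those in the new ones.

## 3 Answering one call

The reply to a call will be a rational function of seven parameters. The following lemma lets us control its signs without knowing anything about $\mathcal E$ and $\mathcal F$.

Let $\Omega$ be the set of $v\in(-11,11)^7$ with at least three components greater than $1$ and at least three less than $-1$. It is open, and invariant under negation and under permutation of components. It is also connected. Indeed, it is a union of boxes, each with three positive indices, three negative indices, and one free index. Exchanging the free index with another gives an intersecting box, and such exchanges link all the boxes.

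**Lemma 3.1** *Let $f_1,\dots,f_7$ be quadratic forms on $\mathbb R^7$ with $\sum_iv_if_i(v)\equiv0$. There is a nonempty open subset of $\Omega$ at each point of which $f_i(v)f_{i'}(v)\le0$ for some $i\ne i'$.*

**Proof:**
Otherwise the $f_i$ are nonzero and have a common sign at each point of a dense subset of $\Omega$. Divide them by their greatest common divisor to obtain forms $\tilde f_i$ of equal degree. Then $\tilde f_i\tilde f_{i'}\ge0$ on $\Omega$. The common zeros of the $\tilde f_i$ form an algebraic set of codimension at least two, which does not disconnect $\Omega$. So, after a common change of sign, every $\tilde f_i$ is nonnegative on $\Omega$ and positive on a dense subset.

The identity $\sum v_i\tilde f_i=0$ excludes degree zero, and $\Omega=-\Omega$ excludes degree one. Now average the quadratic map $\tilde f$ over simultaneous permutations of its arguments and components. This preserves the identity and the sign properties. The averaged forms are
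$$\beta_1v_i^2+\beta_2v_i\sum_lv_l+\beta_3\Big(\sum_lv_l\Big)^2+\beta_4\sum_lv_l^2 .$$
The identity forces $\beta_1=\beta_3=\beta_2+\beta_4=0$. Thus the first of them is a nonzero multiple of $\sum_lv_l(v_l-v_1)$. This sum equals $-3$ at $(10,5,5,5,-2,-2,-2)$ and $24$ at $(0,2,2,2,-2,-2,-2)$. Both points lie in $\Omega$, a contradiction. □

**Proposition 3.1** *Let $(\mathcal P,\mathcal Q)$ be valid and have room. Suppose $U_1,\dots,U_7\in\mathcal Q^\perp$ and $W_1,\dots,W_7\in\mathcal P^\perp$ satisfy*
$$U_j\bullet W_j>11\sum_{i\ne j}|U_i\bullet W_j|\qquad\text{for all }j.\tag{6}$$
*Consider a call that is not singular throughout $\operatorname{Gr}(\mathcal P,\mathcal Q)$. After an arbitrarily small change of the $U_i$ within $\mathcal Q^\perp$ and the $W_j$ within $\mathcal P^\perp$, there is a reply $(P,Q)$ such that:*

*(i) adjoining $P$ to $\mathcal P$ and $Q$ to $\mathcal Q$ gives a valid position;*

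*(ii) for four distinct indices $i,i',j,j'$, $Q$ is orthogonal to a point of the segment $[U_i,U_{i'}]$, and $P$ is orthogonal to a point of $[W_j,W_{j'}]$.*

**Proof:**
Choose $\mathcal L_0\supseteq\mathcal P$ of dimension $N-m-1$, orthogonal to $\mathcal Q$ and to every $W_j$. Put $U(v):=\sum v_iU_i$ and $\mathcal L(v):=\mathcal L_0+\operatorname{span}\{U(v)\}$. By (6) the matrix $(U_i\bullet W_j)$ is nonsingular, so $\mathcal L(v)\in\operatorname{Gr}(\mathcal P,\mathcal Q)$ for $v\ne0$.

The orthogonal transformations of $\mathbb S^n$ that fix $\mathcal P+\mathcal Q$ pointwise act transitively on $\operatorname{Gr}(\mathcal P,\mathcal Q)$. By applying one close to the identity to $\mathcal L_0$, the $U_i$, and the $W_j$, we may assume that $\mathcal L(e_1)$ is faithful and makes the new system nonsingular.

For $\mathcal L(v)$, system (3) is the square system
$$\mathcal EP_0+\alpha\,\mathcal EU(v)+\mathcal FQ=R',\qquad U(v)\bullet Q=0$$
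in $P_0\in\mathcal L_0$, $\alpha\in\mathbb R$, and $Q\in\mathcal L_0^\perp$, where $P=P_0+\alpha U(v)$. One row and one column depend linearly on $v$, and their common entry is zero. By Cramer's rule, the determinant $\omega(v)$ and the entries of $\omega(v)Q(v)$ are quadratic forms.

The determinants of this system and of the earlier nonsingular ones are nonzero at $e_1$, hence for almost all $v$. Apply Lemma 3.1 to $f_i(v):=\omega(v)\,U_i\bullet Q(v)$, and take $v$ in the resulting open set with all these determinants nonzero. Reply with the solution for $\mathcal L(v)$. This gives (i) and the indices $i,i'$.

Since $v\in\Omega$, there are $j,j'\notin\{i,i'\}$ with $v_j>1$ and $v_{j'}<-1$. By (6), $U(v)\bullet W_j>0>U(v)\bullet W_{j'}$. As $P\bullet W_l=\alpha\,U(v)\bullet W_l$ for every $l$, (ii) follows. □

## 4 Answering many calls

Call a position *fresh* if it has the following two properties.

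**(F1)** It has a certificate with $X,S\succ I/5$ and margin greater than $n/4$.

**(F2)** There are subspaces $\mathcal P_0\subseteq\mathcal P$ and $\mathcal Q_0\subseteq\mathcal Q$, each of codimension at most one, and a subspace $T\subseteq\mathbb R^n$ with $\dim T\ge0.9n$, such that $|u^TAu|\le n^{-10}\|A\|_F$ for all unit $u\in T$ and all $A\in\mathcal P_0\cup\mathcal Q_0$.

The initial position is fresh: take $X=\operatorname{diag}(1,\frac14,\dots,\frac14)$, $S=I/4$, and $\mathcal P_0=\mathcal Q_0=\{0\}$.

**Proposition 4.1** *There is an absolute constant $c_0\ge1$ for which the following holds, with $\ell:=\lfloor\sqrt n\ln n/(2c_0)\rfloor$. From a valid fresh position, and as long as there is room, the adversary can answer up to $\ell$ calls and keep the position valid. Each call increases $\dim\mathcal P$ and $\dim\mathcal Q$ by at most one. After $t\le\ell$ calls there is a certificate with*
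$$g\ge\frac n{100}\exp(-c_0t/\sqrt n)\ge1.\tag{7}$$

**Proof:**
We measure certificates by
$$\Phi(X,S):=n\ln\big(g(X,S)/n\big)+\ln\det X+\ln\det S,$$
a function modeled on the Tanabe-Todd-Ye potential (see [16]). Certificates have traces below $n$, so their determinants are below $1$. Hence $g\ge n\,e^{\Phi/n}$, and $\Phi$ attains its maximum over the certificates of a position, if there are any. By (F1) this maximum is initially above $-n\ln100$.

It suffices to show that each call can be answered so that the maximum falls by $O(\sqrt n)$. In doing so we may assume, inductively, that the maximizer has $g\ge1$. A call that is singular throughout $\operatorname{Gr}(\mathcal P,\mathcal Q)$ is reported as such and changes nothing, so consider any other call.

*The maximizer.* Let $(X,S)$ maximize $\Phi$, and put $\mu:=g/n$. Stationarity gives
$$\mu X^{-1}-I-S\in\mathcal Q,\qquad \mu S^{-1}-I-X\in\mathcal P.\tag{8}$$
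Adding these matrices to $I-S$ and $I-X$, respectively, does not change the inner product (4). Therefore $(\mu S^{-1}-2X)\bullet(\mu X^{-1}-2S)=n\mu+2X\bullet S$.

Using a singular value decomposition of $X^{1/2}S^{1/2}$, write $X=KK^T$ and $S=LL^T$ with $K^TL=\sqrt\mu\,V$, where $V$ is positive diagonal. The last identity becomes
$$\operatorname{tr}V^{-2}+2\operatorname{tr}V^2=5n.\tag{9}$$
It follows that $g+2X\bullet S\le6n\mu$, and that at least $n/2$ indices have $V_{ii}^2\ge1/10$. Since $\|X\|,\|S\|\le n$ and $\mu\ge1/n$, it also follows that $X,S\succeq I/(5n^3)$.

*Seven modifications.* Write $\mathcal P=\mathcal P_0\oplus\mathcal P_1$ and $\mathcal Q=\mathcal Q_0\oplus\mathcal Q_1$ as orthogonal sums. Let $T_1$ be the intersection of $K^{-1}T$, $L^{-1}T$, and the span of the $e_i$ with $V_{ii}^2\ge1/10$. Its dimension $d$ is at least $0.3n$. We construct $H_1,\dots,H_7\in\mathbb S^n$, with ranges in $T_1$, one at a time.

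To construct $H_i$, take the span of
$$K^T\mathcal Q_1K,\quad L^T\mathcal P_1L,\quad I,\quad V^2,\quad VH_jV\ \ (j<i),$$
and compress it to $T_1$. Let $\Pi$ be the orthogonal projection onto the resulting space of matrices, whose dimension is $O(\sqrt n\ln n)$. Let $J_1$ be the orthogonal projector onto $T_1$, and put $Z:=uu^T-J_1/d$ for a unit vector $u\in T_1$.

For uniformly random $u$ we have $\mathbb E(A\bullet Z)^2\le2\|A\|_F^2/d^2$ for every $A\in\mathbb S^n$. So we can fix $u$ with $\|\Pi Z\|_F^2=O(n^{-3/2}\ln n)$. Set
$$H_i:=70\sqrt n\,(Z-\Pi Z).$$
This matrix is orthogonal to everything in the list above. It is $70\sqrt n\,uu^T$ plus a matrix with Frobenius norm $O(1)$ and spectral norm tending to zero. Consequently $H_i$ has trace norm $O(\sqrt n)$, and
$$I+H_i\succeq\tfrac12I,\qquad \ln\det(I+H_i)\ge-O(\sqrt n),\qquad \operatorname{tr}(H_iVH_iV)\ge\tfrac1{10}\|H_i\|_F^2\ge400n.\tag{10}$$

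Put $X_i:=X+KH_iK^T$ and $S_i:=S+LH_iL^T$. The increments are orthogonal to $\mathcal Q_1$ and $\mathcal P_1$, respectively. They have ranges in $T$ and trace norms $O(n^{3/2})$. By (F2), their projections onto $\mathcal Q_0$ and $\mathcal P_0$ have Frobenius norm at most $n^{-8}$. Subtract these projections to obtain $X_i'\in I+\mathcal Q^\perp$ and $S_i'\in I+\mathcal P^\perp$. The corrected matrices are positive definite, and their log determinants change by $O(n^{-4})$.

The increment $KH_iK^T$ is orthogonal to $X^{-1}$ and to $S$. Hence (8) gives
$$\operatorname{tr}(X_i'-X)=(X_i'-X)\bullet(\mu X^{-1}-S)=O(n^{-4}),$$
and the same holds for $S_j'-S$. Also
$$X_i'\bullet S_j'=X\bullet S+\mu\operatorname{tr}(H_iVH_jV)+O(n^{-4}).$$
For $i\ne j$ we conclude that
$$g(X_i',S_j')=g+O(n^{-4}),\qquad |(I-X_i')\bullet(I-S_j')|\le6n\mu+O(n^{-4}).$$
For $i=j$ the latter inner product is at least $400n\mu$.

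*The reply.* Since $400>11\cdot6\cdot6$ and $n\mu\ge1$, Proposition 3.1 applies with $U_i=I-X_i'$ and $W_j=I-S_j'$. Up to an arbitrarily small perturbation, it gives a point of $[X_i',X_{i'}']$ and a point of $[S_j',S_{j'}']$ that satisfy the linear conditions for a certificate at the new position.

The four indices are distinct, and $g$ is affine in each argument, so the new margin is $g+O(n^{-4})$. By (10) and concavity, each log determinant falls by $O(\sqrt n)$. Thus so does $\Phi$. □

## 5 Nondegeneracy and matrices of nearly low rank

To use Proposition 4.1 repeatedly we must recover (F2), however the earlier replies have turned out. This section supplies two tools.

Flanders [8] observed that, in a linear space of matrices, every member maps the kernel of a member of maximum rank into its range. We need a quantitative counterpart.

**Lemma 5.1** *Let $\mathcal B=-\mathcal B$ be a nonempty compact convex subset of $\mathbb S^n$, with $\sigma_\rho(A)\le1$ for all $A\in\mathcal B$. There is a subspace $T$ of codimension less than $\rho$ such that $|u^TAu|\le6n^2$ for all unit $u\in T$ and all $A\in\mathcal B$.*

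**Proof:**
Let $A_0$ maximize $\prod_i\max\{1,\sigma_i(A)\}$ over $\mathcal B$, with value $\Delta$. Every compression of a member of $\mathcal B$ to a subspace has determinant at most $\Delta$ in absolute value. Let the columns of $U_0$ be orthonormal eigenvectors of $A_0$ for all its eigenvalues outside $[-1,1]$. There are fewer than $\rho$ of them. Let $T$ be their orthogonal complement.

Given $A\in\mathcal B$ and a unit $u\in T$, put $U_1:=[U_0,u]$ and $\phi_i(t):=\det\big(U_i^T(A_0+tA)U_i\big)$ for $i=0,1$, an empty determinant being $1$. Since $A_0+tA\in(1+|t|)\mathcal B$, we have $|\phi_i(t)|\le e\Delta$ for $|t|\le1/n$.

Bernstein's inequality states that a real polynomial $\phi$ of degree at most $n$ satisfies $|\phi'(0)|\le n\max_{[-1,1]}|\phi|$. It gives $|\phi_i'(0)|\le en^2\Delta$. Finally,
$$\phi_1'(0)=\phi_0'(0)\,u^TA_0u+\phi_0(0)\,u^TAu,$$
where $|u^TA_0u|\le1$ and $|\phi_0(0)|=\Delta$. So $|u^TAu|\le2en^2$. □

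For the rest of the paper, let
$$r:=\lfloor n/300\rfloor,\qquad k:=\lfloor r^2/200\rfloor-1,\qquad \delta:=n^{-\kappa},$$
where $\kappa$ is a large absolute integer. Implied constants do not depend on $\kappa$.

**Lemma 5.2** *Let $A\in\mathbb S^n$ have $\sigma_{2r}(A)>0$, and let $Y$ consist of $3r$ columns of a uniformly random orthogonal matrix. Then*
$$\Pr\{\|Y^TAY\|\le4\delta\sigma_{2r}(A)\}\le n^{O(N)}\delta^{r^2/2}.$$

**Proof:**
Assume $\sigma_{2r}(A)=1$, and put $t:=2n\sqrt\delta$. A standard Gaussian $n\times3r$ matrix can be written $G=Y(G^TG)^{1/2}$ with the two factors independent. It has $\|G\|\le n$ with probability at least $1/2$. So, at the cost of a factor $2$, it suffices to bound $\Pr\{\|G^TAG\|\le t^2\}$.

Split $G=[G_1,G_2]$ into $2r$ and $r$ columns. Projecting onto the leading $2r$ singular vectors of $A$ gives $\sigma_r(AG_1)\ge\sigma_r(G')$, where $G'$ is standard Gaussian of order $2r$.

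If $\sigma_r(G')\le t$, then $G'$ has norm at most $t$ on some $r$-dimensional subspace. By choosing a largest minor, we find a basis matrix for this subspace that contains an identity submatrix of order $r$ and has all entries in $[-1,1]$. Thus some $r$ columns of $G'$ each lie within $t\sqrt n$ of the span of the other $r$. This has probability at most $4^r(t\sqrt n)^{r^2}$.

If instead $\sigma_r(AG_1)>t$, condition on $G_1$. Then $\|G_2^TAG_1\|\le t^2$ requires $r^2$ independent standard Gaussian variables to lie in $[-t,t]$. This has probability at most $t^{r^2}$. □

Say that $X\succeq0$ *controls* a subspace $\mathcal U\subseteq\mathbb S^n$ if there is an $n\times3r$ matrix $Y$ with orthonormal columns such that
$$X\succeq\delta YY^T,\qquad \sigma_{2r}(A)\le\delta^{-1}\|Y^TAY\|+\delta^6\|A\|_F\quad\text{for all }A\in\mathcal U.\tag{11}$$
The next result is in the spirit of the generic nondegeneracy theorem of Alizadeh, Haeberly, and Overton [1], with covering numbers in place of dimensions.

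**Proposition 5.1** *Let $\kappa$ be sufficiently large. Let $\mathcal R$ and $\mathcal U$ be subspaces of $\mathbb S^n$ with $\operatorname{codim}\mathcal R\le2k+2$ and $\dim\mathcal U\le2k+1$. There is an orthogonal decomposition*
$$\mathcal R=\mathcal R'\oplus\operatorname{span}\{\Theta\}\oplus\mathcal R'',\qquad\|\Theta\|_F=1,$$
*such that $X$ and $S$ both control $\mathcal U$ whenever*
$$\begin{gathered}X,S\succeq0,\quad XS=0,\quad\operatorname{tr}X+\operatorname{tr}S=n,\\ X-I\perp\mathcal R'',\quad S-I\perp\mathcal R',\\ |\Theta\bullet(X-I)|\ge n^{-8},\quad|\Theta\bullet(S-I)|\ge n^{-8}.\end{gathered}\tag{12}$$

**Proof:**
Choose the decomposition uniformly at random, with $d':=\dim\mathcal R'$ and $d'':=\dim\mathcal R''$ differing by at most one. Then $d'+d''\ge N-2k-3$ and $d',d''\ge n^2/5$. By symmetry it is enough to show that the conclusion for $X$ fails with probability less than $1/2$. Distances below are in the Frobenius norm.

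In a space of dimension at most $N$, the projection of a fixed unit vector onto a random $d$-dimensional subspace has length at most $t$ with probability at most $2(2nt)^d$. This follows by normalizing a Gaussian vector, as in the last proof.

Fix matrices $X^0,S^0$ and $0<\zeta\le n^{-8}/2$. Suppose a pair satisfying (12) has $X$ within $\zeta$ of $X^0$. Then the projection of $X^0-I$ onto $\mathcal R$ has length at least $n^{-8}/2$, while its projection onto $\mathcal R''$ has length at most $\zeta$. This has probability at most
$$n^{O(N)}\zeta^{d''}.\tag{13}$$
Now condition on $\mathcal R''$, and apply the same reasoning to $S^0-I$ within $\mathcal R'\oplus\operatorname{span}\{\Theta\}$. The probability that a pair satisfying (12) has both members within $\zeta$ of $(X^0,S^0)$ is at most
$$n^{O(N)}\zeta^{N-2k-3}.\tag{14}$$

*Small eigenvalues.* If $\lambda_{3r}(X)<\delta$, then $X$ is within $\sqrt n\,\delta$ of some $GG^T$, with $G$ of size $n\times3r$ and $\|G\|_F\le\sqrt n$. Such $X$ are covered by $n^{O(N)}\delta^{-3rn}$ balls of radius $n\delta$. By (13), one of them occurs in (12) with probability at most $n^{O(N)}\delta^{n^2/5-n^2/100}$.

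*Failure of the inequality.* If $\lambda_{3r}(X)\ge\delta$, write $X-S=W\Lambda W^T$, with $W$ orthogonal and $\Lambda$ diagonal and decreasing. Let $Y(W)$ be the first $3r$ columns of $W$. The first part of (11) holds with $Y=Y(W)$. If the second fails, there is $A\in\mathcal U$ with
$$\|A\|_F=1,\qquad\sigma_{2r}(A)>\delta^6,\qquad\|Y(W)^TAY(W)\|<\delta\sigma_{2r}(A).$$

Put $\xi:=\delta^8$. Fix $\xi$-nets for the unit sphere of $\mathcal U$ and for the possible $\Lambda$, of sizes at most $(3/\xi)^{2k+1}$ and $(3n/\xi)^n$. Fix also a maximal $\xi$-separated subset of the orthogonal group. Let $A_0,\Lambda_0,W_0$ be net points nearest to $A,\Lambda,W$. Then $\sigma_{2r}(A_0)\ge\sigma_{2r}(A)/2$, and every orthogonal $W'$ within $\xi$ of $W_0$ satisfies
$$\|Y(W')^TA_0Y(W')\|\le\delta\sigma_{2r}(A)+5\xi\le4\delta\sigma_{2r}(A_0).$$

The balls of radius $\xi/2$ about the separated points are disjoint. Each has Haar measure at least $n^{-O(N)}\xi^{N-n}$, because each component of the group is a Lipschitz image, with constant $1$, of the ball of radius $\pi\sqrt n$ in the skew-symmetric matrices. By Lemma 5.2, for each $A_0$ at most $n^{O(N)}\delta^{r^2/2}\xi^{n-N}$ points $W_0$ can occur.

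The matrices $X$ and $S$ lie within $3n\xi$ of the positive and negative parts of $W_0\Lambda_0W_0^T$. Summing (14) over the possible triples bounds the probability of this kind of failure by
$$n^{O(N)}\,\delta^{r^2/2}\,\xi^{-4(k+1)}\le n^{O(N)}\delta^{r^2/3}.$$
Both failure probabilities are below $1/4$ when $\kappa$ is large enough. □

## 6 Restoring a fresh position

We use the rank bound of Barvinok [4] and Pataki [13]: if $l$ linear equations have a positive semidefinite solution, then they have one of rank at most $\sqrt{2l}$.

**Proposition 6.1** *Let $\kappa$ be sufficiently large. Suppose a valid position has room, satisfies $\dim\mathcal P,\dim\mathcal Q\le k$, and has a certificate of margin at least $1$. Then one matrix can be adjoined to each of $\mathcal P$ and $\mathcal Q$ so that, after a rescaling (5) with $\nu=\delta^6$, the position is valid and fresh.*

**Proof:**
Put $\eta:=\delta^3$, $h:=\delta^4$, and $\nu:=\eta^2$. We write $O^*(\delta)$ for a quantity bounded in absolute value by $n^{O(1)}\delta$. We take $\kappa$ so large that all such quantities below are at most $n^{-20}$.

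**Step 1: two neighboring problems.** Let $(\hat X,\hat S)$ be the certificate. Let $E$ and $F$ be the projections of $I-\hat X$ and $I-\hat S$ onto $(\mathcal P+\mathcal Q)^\perp$. By (4), $E\bullet F\ge1$. Divide $F$ by this number, so that $E\bullet F=1$ and $\|E\|_F,\|F\|_F\le2n$.

Apply Proposition 5.1 with
$$\mathcal R:=(\mathcal P+\mathcal Q+\operatorname{span}\{E,F\})^\perp,\qquad\mathcal U:=\mathcal P+\mathcal Q+\operatorname{span}\{I\}.$$
For $0\le s\le1$ let
$$E_s:=(1-s)E+s\Theta,\qquad F_s:=sF-(1-s)\Theta,$$
so that $E_s\bullet F_{s'}=s'-s$. Consider the auxiliary problems defined by the complementary subspaces
$$\begin{aligned}\mathcal L_s&:=\mathcal P\oplus(\operatorname{span}\{E,F\}\cap F^\perp)\oplus\mathcal R'\oplus\operatorname{span}\{E_s\},\\ \mathcal L_s^\perp&=\mathcal Q\oplus\mathcal R''\oplus\operatorname{span}\{F_s\}.\end{aligned}$$
These problems need not have $m$ constraints. Put $f(s):=\operatorname{val}(\mathcal L_s)$. Since $\hat X$ is feasible at $s=0$ and $\hat S$ is feasible at $s=1$, we have $f(1)-f(0)\ge1$.

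Choose optimal pairs $(X_s,S_s)$. Let $\alpha_s$ be the coefficient of $E_s$ in $X_s-I$, and $\beta_s$ that of $F_s$ in $S_s-I$. Then $\alpha_s=(X_s-I)\bullet(F+\Theta)$ and $\beta_s=(S_s-I)\bullet(E-\Theta)$, so both lie in $[-6n^2,6n^2]$. For all $s,s'$,
$$0\le X_s\bullet S_{s'}=\alpha_s\beta_{s'}(s'-s)+f(s)-f(s').\tag{15}$$
Writing $z_s:=(\alpha_s,\beta_s)$, we obtain
$$X_s\bullet S_{s'}+X_{s'}\bullet S_s=(s'-s)\det(z_s,z_{s'}).\tag{16}$$
In particular, $\det(z_s,z_{s'})\ge0$ whenever $s\le s'$.

Restrict $s$ to the multiples of $h$ in $[0,1)$. The triangles with vertices $0,z_s,z_{s+h}$ have disjoint interiors. For if $z$ were interior to two of them, then $0=\det(z,z)$ would be a positive combination of four nonnegative determinants that do not all vanish. Comparing areas gives
$$\sum_s\det(z_s,z_{s+h})\le288n^4.$$

The increments $f(s+h)-f(s)$ sum to at least $1$, and by (15) each is at most $36n^4h$. Hence at least $1/(72n^4h)$ of them are at least $h/2$. At least $1/(100n^4h)$ of these have $n^{-5}\le s\le1-n^{-5}$. So for one such $s$, with $s':=s+h$,
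$$f(s')-f(s)\ge h/2,\qquad\det(z_s,z_{s'})\le n^9h.\tag{17}$$

By (15) and (17), $\alpha_s\beta_{s'}\ge1/2$ and $\alpha_{s'}\beta_s\ge1/4$. Thus $|\alpha_s|,|\beta_s|\ge1/(24n^2)$. Now $\Theta\bullet(X_s-I)=s\alpha_s$ and $\Theta\bullet(S_s-I)=-(1-s)\beta_s$. Therefore $(X_s,S_s)$ satisfies (12), and both matrices control $\mathcal U$. Let $Y$ and $Z$ be the corresponding matrices in (11).

**Step 2: lowering the ranks.** Replace each of $X_s-\delta YY^T$ and $X_{s'}$ by a positive semidefinite matrix of rank at most $\sqrt{2k+4}$, keeping its inner products with $\mathcal Q$, $I$, and $S_s+S_{s'}$. After adding back $\delta YY^T$ to the first, call the results $X_a$ and $X_b$. Obtain $S_a$ and $S_b$ in the same way, keeping inner products with $\mathcal P$, $I$, and $X_a+X_b$. By (16) and (17),
$$(X_a+X_b)\bullet(S_a+S_b)\le n^9h^2.$$

Define
$$\begin{aligned}X^\circ&:=\tfrac{1-h^2}2(X_a+X_b)+h^2I,&\quad D&:=\tfrac{1-h^2}2(X_b-X_a),\\ S^\circ&:=\tfrac{1-h^2}2(S_a+S_b)+h^2I,&\quad D'&:=\tfrac{1-h^2}2(S_a-S_b).\end{aligned}$$
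Then $X^\circ-I$ and $D$ lie in $\mathcal Q^\perp$, while $S^\circ-I$ and $D'$ lie in $\mathcal P^\perp$. Moreover,
$$\begin{gathered}X^\circ\bullet S^\circ\le n^9h^2,\qquad\operatorname{tr}X^\circ+\operatorname{tr}S^\circ=n+nh^2,\\ \pm D\preceq X^\circ,\qquad\pm D'\preceq S^\circ,\qquad\operatorname{tr}D=\operatorname{tr}D'\ge h/5.\end{gathered}\tag{18}$$
We will use small multiples of $D$ and $D'$ to adjust objective values.

For $X\succeq0$ put $\|A\|_X:=\|X^{1/2}AX^{1/2}\|_F$, which is monotone in $X$. We have $X^\circ\succeq\delta YY^T/3$ and $X^\circ\succeq h^2I$. So (11) gives $\sigma_{2r}(A)\le4\delta^{-2}\|A\|_{X^\circ}$ for $A\in\mathcal U$, and likewise for $S^\circ$.

Apply Lemma 5.1 to the balls of radius $\delta^2/4$ in $\mathcal U$ for these two norms. Let $T$ be the intersection of the two resulting subspaces with the kernels of $X_a,X_b,S_a,S_b$. Its dimension $d$ satisfies
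$$n-d\le4r+6r+4\sqrt{2k+4}\le n/20.$$
With $M:=24n^2\delta^{-2}$,
$$|u^TAu|\le M\,u^Tu\,\min\{\|A\|_{X^\circ},\|A\|_{S^\circ}\}\qquad(u\in T,\ A\in\mathcal U).\tag{19}$$

**Step 3: a new central point.** Let $J$ be the orthogonal projector onto $T$. Then $J\bullet X^\circ=J\bullet S^\circ=h^2d$.

By (19), the functional $A\mapsto J\bullet A$ on $\mathcal U$ has norm at most $nM$ with respect to $\|\cdot\|_{X^\circ}$. So there is $B\in\mathbb S^n$ with $J+B\perp\mathcal U$ and $\pm B\preceq nMX^\circ$. Similarly there is $B'$ with $J+B'\perp\mathcal U$ and $\pm B'\preceq nMS^\circ$. Note that $\eta nM=O^*(\delta)$. Put
$$X^+:=X^\circ+\eta(J+B)+xD,\qquad S^+:=S^\circ+\eta(J+B').$$
Choose $x$ so that $(X^+-I)\bullet(S^+-I)=0$. Since $I\in\mathcal U$, this equation reads
$$x\,(\operatorname{tr}D-D\bullet S^+)=\big(X^\circ+\eta(J+B)\big)\bullet S^+-nh^2.$$
By (18), the right-hand side is $\nu(d+O^*(\delta))$, and $|D\bullet S^+|\le X^\circ\bullet S^+=\nu\,O^*(\delta)$. Hence $x=O(n\nu/h)=O^*(\delta)$. We conclude that
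$$\begin{gathered}X^+\succeq\eta J+(1-O^*(\delta))X^\circ,\qquad S^+\succeq\eta J+(1-O^*(\delta))S^\circ,\\ X^+\bullet S^+=\nu(d+O^*(\delta)).\end{gathered}\tag{20}$$

The pair $(X^+,S^+)$ is feasible for the subspace $\mathcal P+\operatorname{span}\{X^+-I\}$, which is orthogonal to $\mathcal Q$. Let $(\bar X,\bar S)$ be the central point of this problem with $\bar X\bar S=\nu I$. Then
$$\bar{\mathcal P}:=\mathcal P+\operatorname{span}\{\bar X-I\},\qquad\bar{\mathcal Q}:=\mathcal Q+\operatorname{span}\{\bar S-I\}$$
are mutually orthogonal. From $(X^+-\bar X)\bullet(S^+-\bar S)=0$ we get
$$X^+\bullet\bar S+\bar X\bullet S^+=\nu(n+d+O^*(\delta)).$$
Since $\bar S=\nu\bar X^{-1}$, this implies
$$X^+\preceq3n\bar X,\qquad S^+\preceq3n\bar S.\tag{21}$$
Also $\bar X+\bar S\succeq2\eta I$, so $\eta J\bullet(\bar X+\bar S)\ge2\nu d$. Subtracting this and using (20),
$$X^\circ\bullet\bar S+\bar X\bullet S^\circ\le\nu(n-d+1)\le\nu(n/20+1).\tag{22}$$

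**Step 4: freshness.** Choose $x'$ so that $X^\circ+x'D-I$ is orthogonal to $\bar S-I$. As $X^+-I$ has this property, the condition is
$$(X^\circ+x'D-X^+)\bullet\bar S=(x'-x)\operatorname{tr}D.$$
The inner products of $\bar S$ with $X^\circ$, $D$, and $X^+$ are all $O(n\nu)$. So there is a solution, with $x'=O^*(\delta)$. In the same way, $S^\circ+x''D'-I$ is orthogonal to $\bar X-I$ for some $x''=O^*(\delta)$.

Let $X^*$ and $S^*$ be the images of $X^\circ+x'D$ and $S^\circ+x''D'$ under (5). They are positive definite and satisfy the linear conditions for a certificate at the rescaled position $(\bar{\mathcal P},\bar{\mathcal Q})$. By (18) and (22), $\operatorname{tr}X^*+\operatorname{tr}S^*\le n/10$ and $X^*\bullet S^*=O^*(\delta)$. The pair $(\frac34X^*+\frac14I,\ \frac34S^*+\frac14I)$ therefore has margin
$$\tfrac7{16}n-\tfrac{15}{16}(\operatorname{tr}X^*+\operatorname{tr}S^*)-\tfrac9{16}X^*\bullet S^*>n/4.$$
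This proves (F1).

For (F2), take the images of the old subspaces, which are $\mathcal Q_0=\bar X^{1/2}\mathcal Q\bar X^{1/2}$ and $\mathcal P_0=\bar S^{1/2}\mathcal P\bar S^{1/2}$. Take also the subspace $\bar X^{-1/2}T\cap\bar S^{-1/2}T$, of dimension at least $0.9n$. If $z$ is a unit vector in it, then $u:=\bar X^{1/2}z$ lies in $T$. By (20) and (21),
$$1=u^T\bar Su/\nu\ge u^Tu/(3n\eta),\qquad X^\circ\preceq6n\bar X.$$
So for $A\in\mathcal Q$, (19) gives
$$|z^T\bar X^{1/2}A\bar X^{1/2}z|\le18n^2\eta M\|A\|_{\bar X}\le n^{-20}\|A\|_{\bar X}.$$
The argument for $\mathcal P_0$ is the same.

**Step 5: validity.** We have $D\perp\mathcal Q$ but $D\bullet(\bar S-I)=O(n\nu)-\operatorname{tr}D\ne0$. Hence $\bar S-I\notin\mathcal Q$, and likewise $\bar X-I\notin\mathcal P$.

Any member of $\operatorname{Gr}(\bar{\mathcal P},\bar{\mathcal Q})$ has $(\bar X,\bar S)$ as its central point with parameter $\nu$. Approximate such a member by a faithful member of $\operatorname{Gr}(\mathcal P,\mathcal Q)$, and use the central point of the latter in place of $(\bar X,\bar S)$. The resulting position is valid.

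The central point depends continuously on the subspace. So do $\bar{\mathcal P}$ and $\bar{\mathcal Q}$, since their dimensions do not change. The inequalities of (F1) and (F2) were obtained with slack, so they persist when the approximation is close enough. □

**Proof of Theorem 2.1(a):**
At least one call is always necessary. A normalized problem with $\mathcal L\perp I$ has value $n$, while one with $I-e_1e_1^T\in\mathcal L\perp e_1e_1^T$ has value $1$. We may therefore assume $c\Gamma>1$. When $c$ is small, this makes $n$, $m$, and $N-m$ as large as we need.

Suppose a method always stops after fewer than $c\Gamma$ calls. Starting from the initial position, the adversary answers by Proposition 4.1, and applies Proposition 6.1 after every $\ell$ calls. After $t$ calls, $\dim\mathcal P$ and $\dim\mathcal Q$ are at most $2t+1$. Since $k$ is at least a fixed positive multiple of $N$, a small enough $c$ ensures that these dimensions stay below $k$ and that there is always room.

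Let the method stop after $t$ calls. There have been at most $t/\ell$ rescalings, each with $\nu=n^{-6\kappa}$. By (7) and Lemma 2.1, two normalized problems produce all the replies given, and their optimal values differ by more than
$$n^{-6\kappa t/\ell}\cdot\frac n{100}\exp(-c_0t/\sqrt n)\ \ge\ \frac n{100}\exp(-c_1t/\sqrt n),$$
where $c_1:=(18\kappa+1)c_0$.

The method returns the same number for both problems, so this difference is at most $2\epsilon n$. As $\epsilon\le10^{-3}$,
$$t\ge\frac{\sqrt n}{c_1}\ln\frac1{200\epsilon}\ge\frac{\sqrt n\ln(1/\epsilon)}{5c_1}.$$
For $c\le1/(5c_1)$ this contradicts $t<c\Gamma$. □

## 7 Concluding remarks

When $m=\lfloor N/2\rfloor$, Theorem 2.1 shows that the short-step bound has the right order for all $\exp(-n^{3/2})\le\epsilon\le10^{-3}$. For smaller $\epsilon$ the right order is $n^2$. Giving up scale invariance, primal-dual symmetry, or any other property studied in [15] therefore gains at most a constant factor in the worst case. Our constants are very small, and the theorem does not rank the directions in practice.

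The restrictions of the model should be kept in mind. Methods are deterministic, and the hard problem depends on the method. Its data are real numbers, for which we give no bound on encoding length. A corrector step counts as another call, so the theorem bounds iterations to the same order only when each iteration uses a bounded number of right-hand sides.

Finally, methods that inspect $\mathcal A$ in other ways are not covered. An example is the barrier of Song and Zhang [14], which is built from the $A_i$ and needs only about $\sqrt m$ iterations, up to logarithmic factors. For $m\le\sqrt n$, our theorem requires order $m$ calls even at fixed accuracy. No deterministic choice of $\mathcal E$, $\mathcal F$, and $R$ from the iterates alone can reproduce that gain.
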